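# A law of the iterated logarithm for Latin hypercube sampling with dependence and application to basket option pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the almost sure error of Latin hypercube sampling with dependence (LHSD) when the sample grows one observation at a time. For copulas with a smooth positive density we determine exactly which bounded Borel integrands obey the classical law of the iterated logarithm: the mean square error of their approximation by step functions of mesh $1/K$ must be $o(\log\log K/\log K)$. At this threshold the constant in the law exceeds the limit standard deviation, and we compute the excess when the approximation error has an asymptotic equivalent. Beyond the threshold the constant is infinite, which happens even for continuous integrands. Finally we apply the results to bounded basket options.

## 1 Introduction

Latin hypercube sampling with dependence, which goes back to Stein (1987), estimates $\mathbb E f(U)$ for a random vector $U$ with copula $C$. One draws independent copies $U_1,\dots,U_n$ and moves every coordinate into the stratum given by its rank. Write $S_n(f)/n$ for the error of the resulting estimator. For standard Monte Carlo, the Hartman–Wintner theorem says that the almost sure error is governed by the same standard deviation as the central limit theorem. In LHSD a new observation displaces all earlier points. We ask whether the central limit variance still governs the almost sure error.

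Packham and Schmidt (2010) proved strong consistency for bounded, almost everywhere continuous $f$, and a bivariate central limit theorem. Aistleitner, Hofer and Tichy (2012) extended the latter to all dimensions, for $f$ of bounded Hardy–Krause variation. Radulović, Wegkamp and Zhao (2017) treat classes of such functions and of smooth functions, and Mainik (2015) describes the obstacles for other integrands. Almost sure approximations of the empirical copula (Stute, 1984; Bouzebda and Zari, 2008) reach integrands of bounded Hardy–Krause variation through integration by parts. Under independence, Sen and Ghosh (1974) obtained invariance principles for rank statistics, and Loh (1996) gave rates in the strong law for Latin hypercube samples. We know of no earlier necessary condition for a law of the iterated logarithm in this setting.

We find a necessary and sufficient one. Let $\sigma^2$ be the limit variance. We define a roughness index $\kappa(f)\in[0,\infty]$ and prove that the classical law holds if and only if $\kappa(f)=0$. In the critical case, provided the indices exist as limits,
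$$
\limsup_{n\to\infty}\frac{S_n(f)}{\sqrt{2n\log\log n}}=\sigma+\sqrt{\kappa(f_{\rm add})+2\kappa(f_{\rm int})}\qquad\text{a.s.},\tag{1}
$$
where $f_{\rm add}$ is the sum of the main effects of $f$ and $f_{\rm int}=f-f_{\rm add}$.

Informally, the motion of the ranks resamples all oscillations of $f_{\rm int}$ finer than $n^{-1/2}$ many times while $n$ doubles. They then fluctuate on the scale $\sqrt{n\log n}$ known for arrays with independent rows (Hu and Weber, 1992). Stratification protects $f_{\rm add}$ down to the scale $n^{-1}$, and this explains the factor 2.

Section 2 fixes the notation and collects auxiliary results. Section 3 contains an exponential inequality for LHSD, the main theorems and examples. Section 4 deals with option pricing.

## 2 Preliminaries

### 2.1 Latin hypercube sampling with dependence

Throughout, $C$ has a **strictly positive density $c\in C^2([0,1]^d)$**, and $f$ is a bounded Borel function. Let $U_1,U_2,\dots$ be independent with law $C$. Let $F_n^j$ be the empirical distribution function of $U_1^j,\dots,U_n^j$, and let $r_{i,n}^j=nF_n^j(U_i^j)$ be the ranks. The LHSD sample of size $n$ is
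$$
V_{i,n}^j=\frac{r_{i,n}^j-1+\eta_{i,n}^j}{n},\qquad i\le n,\ j\le d,\tag{2}
$$
where all offsets $\eta_{i,n}^j$ are uniform on $[0,1]$, independent of each other and of the $U_i$. Other offsets are considered in Remark 3.2 and Section 4. Put $\varphi(n)=\sqrt{2n\log\log n}$ and
$$
S_n(g)=\sum_{i\le n}g(V_{i,n})-n\int g\,dC,\qquad T_n(g)=\sum_{i\le n}g(U_i)-n\int g\,dC .
$$
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(C)$.

A *bounded function* is deterministic and Borel. It may depend on $n$, and all estimates are uniform over functions with a given bound. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le n^\delta a$ w.o.p. for every $\delta>0$. Polynomially many such statements can be used simultaneously. Constants may depend on $C$, $f$ and a parameter $\varepsilon\in(0,1/36]$. The constant $\gamma>0$ may change from line to line.

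Let $x_r$ be the order statistics of coordinate $j$. Bernstein's inequality gives, for $h\ge1/n$,
$$
\sup_{|s-t|\le h}|F_n^j(s)-F_n^j(t)-(s-t)|\prec\sqrt{h/n},\qquad x_r-x_{r'}-\frac{r-r'}n\prec\frac{\sqrt{|r-r'|}}n .\tag{3}
$$
In particular $|V_{i,n}-U_i|\prec n^{-1/2}$. Its maximal version shows that, for bounded $g_N$ with $\|g_N\|\to0$ and every $\delta>0$,
$$
\mathbb P\Big(\max_{n\le2N}|T_n(g_N)|>\delta\varphi(N)\Big)=O(\log^{-2}N).\tag{4}
$$
If $\|g_N\|=O(N^{-\gamma})$, the maximum is at most $\sqrt N$ w.o.p.

### 2.2 Limit variance and roughness

When $j$ is fixed, $(t,y)$ denotes the point with $j$-th coordinate $t$ and remaining coordinates $y$. Put
$$
m_jg(t)=\int g(t,y)c(t,y)\,dy,\qquad \Gamma_jg(t)=m_jg(t)-\int_{\{u^j\le t\}}g\,\partial_jc\,du .
$$

**Definition 2.1.** Let
$$
\Psi g(u)=g(u)-\sum_j\Gamma_jg(u^j),\qquad \sigma^2=\operatorname{Var}\Psi f(U_1),
$$
$$
f_{\rm add}(u)=\sum_jm_jf(u^j),\qquad f_{\rm int}=f-f_{\rm add}.
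$$

The operator $\Psi$ is bounded on $L^2(C)$ and for the supremum norm. It maps functions of a single coordinate to constants, because $\int\partial_jc(t,y)\,dy=0$. Hence $T_n(\Psi f)=T_n(\Psi f_{\rm int})$.

Let $E_K^j$ be Lebesgue averaging in coordinate $j$ over the intervals $((a-1)/K,a/K]$. Then $E_K=E_K^1\cdots E_K^d$ averages over the grid cubes of side $1/K$, which we call $K$-cubes.

**Definition 2.2 (Roughness index).** With $\omega(K)=\log\log K/\log K$, let
$$
\rho(g,K)=\|g-E_Kg\|^2,\qquad \kappa(g)=\limsup_{K\to\infty}\frac{\rho(g,K)}{\omega(K)} .
$$

Fix a smooth, compactly supported probability density on $\mathbb R^d$ with non-negative Fourier transform. Let $M_K$ be convolution with its rescaling to width $1/K$, functions being extended by zero outside the unit cube.

**Lemma 2.1.** *Let $g,h$ be bounded and $K'\le K$.*

*(a) If $h$ is constant on $K$-cubes, then $\langle g-E_Kg,h\rangle=O(1/K)$. In particular $\rho(g,K)=\|g\|^2-\|E_Kg\|^2+O(1/K)$.*

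*(b) We have $\rho(g,K)\le\rho(g,K')+O(K'/K)$ and $\|g-M_Kg\|^2\le\rho(g,K')+O(\sqrt{K'/K})$.*

*(c) The functions $m_jf_{\rm int}$ are Lipschitz, $\langle f_{\rm int},(I-E_K)f_{\rm add}\rangle=O(1/K)$, and*
$$\rho(f,K)=\rho(f_{\rm add},K)+\rho(f_{\rm int},K)+O(1/K).$$

**Proof.** Part (a) holds because $c$ is Lipschitz.

Outside a set of volume $O(K'/K)$, the function $E_{K'}g$ is left unchanged by both $E_K$ and $M_K$. With (a), this gives the first claim of (b). For the second, note also that $\sqrt c\,(I-M_K)h=(I-M_K)(\sqrt c\,h)+O(1/K)$ and that $I-M_K$ is a contraction of $L^2(\mathbb R^d)$. Apply this to $h=g-E_{K'}g$.

Finally, $m_jf_{\rm int}(t)=-\sum_{l\ne j}\int m_lf(y^l)c(t,y)\,dy$ is Lipschitz. This implies the second claim of (c), and the third follows with (a). ∎

### 2.3 Three probabilistic tools

The first tool is the main theorem of Bousquet, Klochkov and Zhivotovskiy (2020).

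**Lemma 2.2.** *Let $\xi_1,\dots,\xi_n$ be functions of independent variables $U_1,\dots,U_n$. Assume that $\mathbb E[\xi_i\mid U_l,\,l\ne i]=0$, that $|\mathbb E[\xi_i\mid U_i]|\le M$, and that changing one $U_l$, $l\ne i$, changes $\xi_i$ by at most $\beta$. Then, for $p\ge2$,*
$$\Big\|\sum_i\xi_i\Big\|_{L^p}\le12\sqrt2\,pn\beta\lceil\log_2n\rceil+4M\sqrt{pn}.$$

For a square array $(a_{ir})$, let $(\tilde a_{ir})$ be the array with rows and columns centred. We write $\|\cdot\|_{\psi_1}$ for the subexponential norm.

**Lemma 2.3.** *Let $\pi$ be a random permutation of $b\ge2$ elements with probabilities proportional to $\exp\sum_i\ell_{i\pi(i)}$, where $\tau:=\sqrt b\max|\ell_{ir}|\le1$. Let $Y=\sum_ia_{i\pi(i)}$ with $a_{ir}=O(1)$. Then $\|Y-\mathbb EY\|_{\psi_1}=O(\sqrt b)$ and*
$$
\mathbb EY=\frac1b\sum_{i,r}a_{ir}+\frac1{b-1}\sum_{i,r}a_{ir}\tilde\ell_{ir}+O(\tau^2\sqrt b),\qquad
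\operatorname{Var}Y=\frac1b\sum_{i,r}\tilde a_{ir}^2+O(\tau b+1).
$$

**Proof.** Work under the uniform law, and let $H$ be the centred version of $\sum\ell_{i\pi(i)}$. By Azuma's inequality, $H$ and the centred version of $Y$ are sub-Gaussian with scales $O(\tau)$ and $O(\sqrt b)$. Hence the density $e^H/\mathbb Ee^H$ of $\pi$ equals $1+H$ up to $O(\tau^2)$ in $L^2$. The claims follow from the Cauchy–Schwarz inequality and the formula $\operatorname{Cov}(Y,H)=(b-1)^{-1}\sum\tilde a_{ir}\tilde\ell_{ir}$ of Hoeffding (1951), which is valid for any two arrays. ∎

Suppose that $Y$ is a sum of $k\ge n^{1/3}$ independent centred variables of $\psi_1$-norm $O(\sqrt{n/k})$. Taylor expansion then gives
$$
\log\mathbb Ee^{tY/\sqrt n}=\frac{t^2}{2n}\operatorname{Var}Y+o(1),\qquad|t|\le\log^2n .\tag{5}
$$

The last tool combines Gaussian comparison with the smooth maximum technique of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).

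**Lemma 2.4.** *Let $1\le|W|\le N$. Let $(Y_n)_{n\in W}$ be a sum of $k\ge N^{1/3}$ independent centred vectors whose coordinates have $\psi_1$-norm $O(\sqrt{N/k})$, and let $Z$ be a centred Gaussian vector. Assume that*
$$\operatorname{Var}Y_n\le Nv,\qquad N\operatorname{Var}(Z_n-Z_{n'})\le\operatorname{Var}(Y_n-Y_{n'})+N^{1-\gamma}.$$
*Then for large $N$, all $\mu\in\mathbb R^W$ and all $x>0$,*
$$
\mathbb P\Big(\max_n(Y_n/\sqrt N+\mu_n)\le\mathbb E\max_n(Z_n+\mu_n)-x-3\Big)\le e^{-x^2/(2v)}+N^{-1/7}.
$$

**Proof.** Let $G$ be centred Gaussian with the covariance of $Y/\sqrt N$. The function $\Phi(y)=\log_N\sum_nN^{y_n}$ lies between $\max y$ and $\max y+1$. Let $\chi$ be a smooth step equal to 1 below $a+1$ and to 0 above $a+2$. The absolute third derivatives of $\chi\circ\Phi$ sum to $O(\log^2N)$. The maximum norm of each summand of $Y/\sqrt N$, and of its Gaussian counterpart, has third moment $O(k^{-3/2}\log^3N)$. Replacing the summands one at a time gives
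$$
\mathbb P(\max(Y/\sqrt N+\mu)\le a)\le\mathbb P(\max(G+\mu)\le a+2)+O(k^{-1/2}\log^5N).
$$
Of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum (Sudakov–Fernique–Vitale; see Chatterjee, 2005, Theorem 1.2). Adding independent $N(0,N^{-\gamma})$ variables to $G$, we deduce that $\mathbb E\max(Z+\mu)\le\mathbb E\max(G+\mu)+1$. Gaussian concentration of $\max(G+\mu)$ completes the proof. ∎

## 3 Law of the iterated logarithm and its constant

### 3.1 An exponential inequality

We first linearise $S_n(g)$ for integrands that are smooth at the scale $n^{-1/2}$.

**Lemma 3.1.** *Let $K\le\sqrt n$ be a positive integer, and let $g\in C^2([0,1]^d)$ satisfy $\partial^\alpha g=O(K^{|\alpha|})$ for $|\alpha|\le2$. Then $S_n(g)-T_n(\Psi g)\prec K$.*

**Proof.** We have $(\Gamma_jg)'=m_j(\partial_jg)=O(K)$. Each stratum contains one point, so $S_n(g)=S_n(h)+O(K)$ for $h=\Psi g$. Moreover $m_j(\partial_jh)=0$.

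Let $F(u)=(F_n^j(u^j))_{j\le d}$, and let $F^{(i)}$ be the same map with the contribution of $U_i$ omitted. Lemma 2.2 applies to
$$
\xi_i=h(F^{(i)}(U_i))-h(U_i)-\int(h\circ F^{(i)}-h)\,dC
$$
with $\beta=O(K/n)$ and $M=O(K/\sqrt n)$. Thus
$$S_n(h)=T_n(h)+n\int(h\circ F-h)\,dC+O_\prec(K).$$
It remains to show that the integral is $O_\prec(K/n)$.

For a function $\phi(s,t)$ of two real variables put
$$
A_j\phi=\int_0^1\phi(t,t)\,dt,\qquad D_j\phi=\int_0^1\big(\phi(F_n^j(t),t)-\phi(t,t)\big)dt .
$$
Let $\bar F$ be the linear interpolation of $F_n^j$ at the multiples of $1/K$. By (3), $\|F_n^j-\bar F\|_\infty\prec(Kn)^{-1/2}$ and $\|\bar F'-1\|_\infty\prec\sqrt{K/n}$. Since $A_j\phi=\int\phi(\bar F,\bar F)\bar F'\,dt$, we get, simultaneously for all $\phi$,
$$
|D_j\phi|\le O_\prec(\sqrt{K/n})\big(\|\phi\|_\infty+K^{-1}\|\partial_s\phi\|_\infty+\|\partial_t\phi\|_\infty\big).\tag{6}
$$
Let $A_j$ and $D_j$ act on the pair $(s^j,t^j)$. Our integral equals $\big[\prod_j(A_j+D_j)-\prod_jA_j\big]\,h(s)c(t)$. Two applications of (6) show that each term with at least two factors $D_j$ is $O_\prec(K/n)$.

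The term with the single factor $D_j$ is $D_jH$, where $H(s,t)=\int h(s,y)c(t,y)\,dy$. As $\partial_sH$ vanishes on the diagonal, $\partial_sH(s,t)=O(K|s-t|)$. Hence $D_jH=O(K\|F_n^j-\mathrm{id}\|_\infty^2)\prec K/n$. ∎

For rough integrands we shuffle ranks locally. Take an integer $k\asymp n^{4/9}$ and divide the ranks, and with them the strata, into the *blocks*
$$B_a=\{r:(a-1)/k<r/n\le a/k\},\qquad a\le k.$$
Each has size $b\asymp n^{5/9}$. For $0\le j\le d$, let $P_j$ be conditional expectation under $C$, given the blocks of the coordinates $1,\dots,j$ and the strata of the others. For bounded $g$ put
$$
g_0=g-P_0g,\qquad g_j=P_{j-1}g-P_jg\quad(j\ge1),\qquad Y_j=\sum_{i\le n}g_j(V_{i,n}).\tag{7}
$$
Then $S_n(g-P_dg)=\sum_jY_j$ and $\sum_j\|g_j\|^2\le\|g\|^2$.

Let $\mathcal G_0=\sigma(U_1,U_2,\dots)$. For $j\ge1$, let $\mathcal G_j$ contain the same information, except that of $U_1^j,\dots,U_n^j$ it retains only the order statistics and the block of each rank. Put $h_0=E_n(g_0^2)$, and for $j\ge1$ let $h_j$ be the Lebesgue average of $g_j^2$ over blocks in coordinate $j$.

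**Lemma 3.2.** *For $0\le j\le d$,*
$$
\mathbb E[Y_j\mid\mathcal G_j]\prec n^{7/18},\qquad\operatorname{Var}(Y_j\mid\mathcal G_j)\le\sum_{i\le n}h_j(V_{i,n})+O_\prec(n^{5/6}).
$$

**Proof.** For $j=0$ the summands are conditionally independent with means $O(1/n)$, and both claims are immediate.

Let $j\ge1$. Fix a block $B$ of size $b$, put $I=\{i\le n:r_{i,n}^j\in B\}$, and write $U_i=(U_i^j,y_i)$. Given $\mathcal G_j$, the bijection $\pi:I\to B$, $\pi(i)=r^j_{i,n}$, has probabilities proportional to $\prod_ic(x_{\pi(i)},y_i)$. Different blocks are independent. The block contributes $\sum_ia_{i\pi(i)}$ to $Y_j$, where $a_{ir}$ is the value of $g_j$ at $V_{i,n}$ after the $j$-th coordinate has been moved to stratum $r$.

Let $\bar x$ and $\bar r$ be the means of $x_r$ and $r$ over $B$. Lemma 2.3 applies w.o.p. with
$$\ell_{ir}=\log c(x_r,y_i)-\log c(\bar x,y_i),\qquad\tau\prec\sqrt b/k\asymp n^{-1/6}.$$
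Since $\sum\tilde a_{ir}^2\le\sum a_{ir}^2$, the variance bound follows.

For the mean, put $s_i=\partial_j\log c(U_i)$ and $z_r=(r-\bar r)/n$. Taylor's formula and (3) give $\ell_{ir}=s_iz_r+O_\prec(\sqrt b/n)$. Given the $j$-th coordinates, the $s_i$ are independent, bounded and centred, so $b^{-1}\sum_{i\in I}s_i\prec b^{-1/2}$. Therefore
$$\tilde\ell_{ir}=s_iz_r+O_\prec(\sqrt b/n).$$

On the other hand, $P_jg_j=0$ means that $\sum_ra_{ir}w_{ir}=0$, where $w_{ir}$ is the $C$-mass of the cell of $P_{j-1}$ on which $a_{ir}$ is evaluated. Expanding $c$ in coordinate $j$ about the centre of the block shows that, for fixed $i$, $w_{ir}$ is proportional to $1+s_iz_r+O_\prec(k^{-2})$.

Thus the two main terms of the mean in Lemma 2.3 cancel up to $O_\prec(b^{3/2}/n)$. Summing over the blocks gives $O_\prec(\sqrt b+kn^{-1/3}\sqrt b)=O_\prec(n^{7/18})$. ∎

**Proposition 3.1.** *For bounded $g$ we have $S_n(g)\prec\sqrt n$. Moreover, let $K\asymp n^{1/2-\varepsilon}$, $v\ge\|g-M_Kg\|^2$ and $0<x\le v\log^2n$. Then, for every $A$,*
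$$
\mathbb P\Big(|S_n(g)-T_n(\Psi M_Kg)|\ge(x+n^{-\varepsilon/2})\sqrt n\Big)=O\big(e^{-x^2/(2v)}+n^{-A}\big).\tag{8}
$$

**Proof.** Suppose that $v_j$ are numbers with $\operatorname{Var}(Y_j\mid\mathcal G_j)\le nv_j$ w.o.p., and let $|t|\le\log^2n$. By (5) and Lemma 3.2, the event
$$\Omega_j=\big\{\mathbb E[e^{tY_j/\sqrt n}\mid\mathcal G_j]\le2e^{t^2v_j/2}\big\}$$
holds w.o.p.

Let $\mathcal F_j\subset\mathcal G_j$ be generated by the blocks of the ranks in coordinates $1,\dots,j$ and the exact ranks in the others. Let $\mathcal F_{-1}$ be the full $\sigma$-field. These fields decrease, and $Y_j$ is $\mathcal F_{j-1}$-measurable. The event $\Omega_j'=\{\mathbb P(\Omega_j\mid\mathcal F_{j-1})\ge1/2\}$ also holds w.o.p., and
$$
\mathbb E[e^{tY_j/\sqrt n}\mathbf 1_{\Omega_j'}\mid\mathcal F_j]\le2\,\mathbb E[e^{tY_j/\sqrt n}\mathbf 1_{\Omega_j}\mid\mathcal F_j]\le4e^{t^2v_j/2}.
$$
Conditioning successively on $\mathcal F_0,\dots,\mathcal F_d$ yields
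$$
\mathbb E\Big[e^{tS_n(g-P_dg)/\sqrt n}\prod_j\mathbf 1_{\Omega_j'}\Big]\le4^{d+1}\exp\Big(\frac{t^2}2\sum_jv_j\Big).\tag{9}
$$

First take large constants $v_j$ and $t=\pm1$. This gives $S_n(g-P_dg)\prec\sqrt n$ for all bounded $g$. Convolution changes an integral over a box only through a boundary layer, so for every $K\ge k$,
$$
\|P_d(g-M_Kg)\|_\infty=O(k/K+1/k)\,\|g\|_\infty .\tag{10}
$$
With $K=\lfloor\sqrt n\rfloor$, Lemma 3.1 now shows that $S_n(g)=S_n(g')+O_\prec(\sqrt n)$, where $g'=P_d(g-M_Kg)$ satisfies $\|g'\|_\infty=O(n^{-1/18})\|g\|_\infty$. Nine iterations prove the first claim.

Apply the first claim to $h_j$. Since $\int h_j\,dC=\|g_j\|^2+O(1/k)$, we may take $v_j=\|g_j\|^2+n^{-1/7}$ in (9).

Now let $K\asymp n^{1/2-\varepsilon}$ and $h=g-M_Kg$. Lemma 3.1, (10) and the first claim give
$$S_n(g)-T_n(\Psi M_Kg)=S_n(h-P_dh)+O_\prec(n^{1/2-\varepsilon}).$$
Inequality (9) for $h$, with $t=\pm x/v$, proves (8). ∎

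Put $R_n=S_n(f)-T_n(\Psi f)$. Since $\|f-M_Kf\|\to0$, (8) gives $R_n/\sqrt n\to0$ in probability. So $\sigma^2$ is indeed the limit variance of LHSD. Taking $x=1$ and $v=\log^{-2}n$ in (8), we also obtain, for $K\asymp n^{1/2-\varepsilon}$,
$$
\|g-M_Kg\|=O(n^{-\gamma})\quad\Longrightarrow\quad|S_n(g)-T_n(\Psi g)|\le3\sqrt n\ \text{ w.o.p.}\tag{11}
$$

### 3.2 Samples of different sizes

Adding $m$ observations displaces a point by about $\sqrt m/n$. The next lemma shows that this decorrelates all finer oscillations.

**Lemma 3.3.** *Let $g,g'$ be bounded, let $n'=n+m$ with $n^\varepsilon\lesssim m\le n^{1-\varepsilon}$, and let $K\gtrsim n^{1+\varepsilon/4}/\sqrt m$. Then w.o.p.*
$$
\frac1n\sum_{i\le n}\big(g(V_{i,n})-g'(V_{i,n'})\big)^2\ge\rho(g,K)+\rho(g',K)-n^{-\gamma}.
$$

**Proof.** Put $\delta=\varepsilon/(20d)$, $K'=\lfloor n^{1+\delta}/\sqrt m\rfloor$ and $h=E_{K'}g'$. We show that, up to $O_\prec(n^{1-\gamma})$, the sum $\sum_{i\le n}g(V_{i,n})g'(V_{i,n'})$ is unchanged if we replace first $g'$ by $h$ and then $g$ by $E_Kg$.

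*First replacement.* The difference $g'-h$ is the sum of the functions $e_j=(I-E_{K'}^j)E_{K'}^{j-1}\cdots E_{K'}^1g'$. Fix $j$, and condition on $U_1,\dots,U_n$ and the offsets of the sample of size $n$.

Split the indices $i\le n$ into classes according to $r_{i,n}^j$ modulo $\lceil n^{1-\delta}\rceil$, and put $w=n^{-\delta}/4$. Within a class, the $O(n^\delta)$ intervals $[U_i^j-w,U_i^j+w]$ are disjoint w.o.p. Discard the at most two that are not contained in $[0,1]$.

For a fixed class, condition further on the new observations and offsets in all coordinates other than $j$. Condition also on which interval contains each new $j$-th coordinate, and on its exact value if none does. W.o.p. each interval receives at least $mw$ new values. They fall into its left half independently, with probabilities $1/2+O(w)$.

Sums of independent Bernoulli variables are unimodal. Hence the $V_{i,n'}^j$ of the class are now independent, with unimodal densities bounded by $O(n/\sqrt{mw})$. As $e_j$ has mean zero on the grid intervals of length $1/K'$ in coordinate $j$, the conditional mean of $e_j(V_{i,n'})$ is
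$$O\big(n/(K'\sqrt{mw})\big)=O(n^{-\delta/2}).$$
By Hoeffding's inequality each class contributes $O_\prec(n^{\delta/2})$ to $\sum_ig(V_{i,n})e_j(V_{i,n'})$. The total is $O_\prec(n^{1-\delta/2})$.

*Second replacement.* Let $G^j$ be the empirical distribution function of the $m$ new values in coordinate $j$. Then
$$V_{i,n'}^j-V_{i,n}^j=\frac m{n'}(G^j-F_n^j)(U_i^j)+O(1/n).$$
Put $q=\lfloor n^{4\delta}\rfloor$. By (3), applied to $G^j$ and $F_n^j$, each $q$-cube $Q$ has a random vector $z_Q\in n^{-1}\mathbb Z^d\cap[-1,1]^d$ such that
$$V_{i,n'}=V_{i,n}+z_Q+O_\prec(n^{-\delta}/K')\qquad\text{whenever }V_{i,n}\in Q.$$
By stratification, only $O_\prec(n^{1-\delta})$ points $V_{i,n'}$ lie this close to the boundary of a $K'$-cube. For all others, $h(V_{i,n'})=h(V_{i,n}+z_Q)$.

Apply Proposition 3.1 to $\mathbf 1_Q\,(g-E_Kg)\,h(\cdot+z)$, simultaneously for all $Q$ and all possible $z$. With $H=\sum_Q\mathbf 1_Q\,h(\cdot+z_Q)$, we get
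$$
\sum_{i\le n}(g-E_Kg)(V_{i,n})\,h(V_{i,n'})=n\langle g-E_Kg,H\rangle+O_\prec(q^d\sqrt n+n^{1-\delta}).
$$
The $K$-cubes on which $H$ is not constant have total volume $O(K'/K)$. By Lemma 2.1(a), the inner product is $O(K'/K)=O(n^{\delta-\varepsilon/4})$.

Finally, expand the square in the statement and bound the modified cross term by $2xy\le x^2+y^2$. Proposition 3.1 then gives the lower bound
$$\|g\|^2-\|E_Kg\|^2+\|g'\|^2-\|E_{K'}g'\|^2-n^{-\gamma}.$$
Lemma 2.1(a) and (b) complete the proof. ∎

We now consider all sample sizes in the *window* $N\le n\le N+N^{1-\varepsilon}$ together. Let $k$ be the largest power of two not exceeding $N^{4/9}$. For $j\ge1$, let $g_{j,n}$ and $Y_{j,n}$ be the objects (7) for $g=f_{\rm int}$ and sample size $n$. For $j=0$ we use instead
$$Y_{0,n}=\sum_{i\le n}(f-E_nf)(V_{i,n}),\qquad\mathcal H_0=\mathcal G_0.$$
Given $\mathcal H_0$, all summands of all $Y_{0,n}$ are independent and centred. By Proposition 3.1,
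$$
\operatorname{Var}(Y_{0,n}\mid\mathcal H_0)=n\rho(f,n)+O_\prec(\sqrt n).\tag{12}
$$

**Lemma 3.4.** *For $1\le j\le d$ there are a $\sigma$-field $\mathcal H_j$ and an event in $\mathcal H_j$ of overwhelming probability on which the following holds for all $n,n'$ in the window.*

*(a) The $Y_{l,n}$ with $l>j$ are determined by $\mathcal H_j$. Conditionally on $\mathcal H_j$, the centred vector $(Y_{j,n})_n$ is a sum of $k$ independent vectors with coordinates of $\psi_1$-norm $O(\sqrt{N/k})$.*

*(b) We have $\operatorname{Var}(Y_{j,n}\mid\mathcal H_j)=o(N)$, uniformly. If $n$, $n'$ and $K\le N$ are as in Lemma 3.3, then*
$$
\operatorname{Var}(Y_{j,n}-Y_{j,n'}\mid\mathcal H_j)\ge N\big(\rho(g_{j,n},K)+\rho(g_{j,n'},K)\big)-N^{1-\gamma}.
$$

*(c) We have $|\mathbb E[Y_{j,n}\mid\mathcal H_j]|\le3\sqrt N$.*

**Proof.** Put $\theta=N^{-17/36}$ and $J_a=[(a-1)/k+\theta,\,a/k-\theta]$. Call $\{i\le N:U_i^j\in J_a\}$ the $a$-th *core*. Let $\mathcal H_j$ arise from $\mathcal G_0$ by forgetting how the values $U_i^j$ are assigned to the indices within each core.

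(a) Given $\mathcal H_j$, these assignments are independent permutations as in Lemma 2.3, with $\tau\prec N^{-1/6}$. The functions $F_n^j$, $n\ge N$, are $\mathcal H_j$-measurable, and w.o.p. $\|F_n^j-\mathrm{id}\|_\infty<\theta$ throughout the window. On that event the ranks of the $a$-th core lie in $B_a$ for every such $n$. This proves (a).

(b) Fix $n$ and consider the array $(a_{ir})$ of a block, as in Lemma 3.2. The array of the core is a subarray. The number of deleted rows, and of deleted columns, is at most
$$
\#\{i\in I:i>N\}+\#\{r\in B_a:x_r\notin J_a\}\prec bN^{-\varepsilon}.\tag{13}
$$
The left side is $\mathcal G_j$-measurable.

The row means of the full array are $O(1/k)$, since $P_jg_{j,n}=0$. The sum of column $r$ is a sum of a bounded function over the LHSD sample. By Proposition 3.1, the mean of this column is therefore
$$\mathbb E[g_{j,n}(U_1)\mid U_1^j\in\text{stratum }r]+O(1/k)+O_\prec(\sqrt n/b).$$
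Up to $O(1/k)$, the first term is the difference between the averages of $m_jf_{\rm int}$ over the stratum and over the block. It is $O(1/k)$ by Lemma 2.1(c). With (13), all row and column means of the core arrays are $O_\prec(N^{-\varepsilon})$.

Centring these arrays thus has a negligible effect. Apply the variance formula of Lemma 2.3 to the difference of the core arrays for $n<n'$, and the formula for the mean to its entrywise square. This gives
$$
\operatorname{Var}(Y_{j,n}-Y_{j,n'}\mid\mathcal H_j)=\mathbb E\Big[\sum_{i\le n}\big(g_{j,n}(V_{i,n})-g_{j,n'}(V_{i,n'})\big)^2\Bigm|\mathcal H_j\Big]+O_\prec(N^{1-\gamma}).
$$
By Markov's inequality, w.o.p. the conclusion of Lemma 3.3 has conditional probability at least $1-1/N$. The lower bound follows. In the same way $\operatorname{Var}(Y_{j,n}\mid\mathcal H_j)\le n\|g_{j,n}\|^2+O_\prec(N^{1-\gamma})$, and $\|g_{j,n}\|\to0$ uniformly in the window.

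(c) Fix $n$ and condition on $\mathcal G_j$. On the event $\|F_n^j-\mathrm{id}\|_\infty<\theta$, the field $\mathcal H_j$ reveals in addition the part of each block bijection outside the core. Hence $\mathbb E[Y_{j,n}\mid\mathcal H_j]$ is a sum of $k$ independent terms. By Jensen's inequality, their centred versions have $\psi_1$-norm $O(\sqrt b)$.

The variance of a term is the variance for the block minus the expected variance for the core. Deleting a fraction $p$ of the rows and columns changes $b^{-1}\sum\tilde a_{ir}^2$ by $O(pb)$. So this difference is $O_\prec(bN^{-\varepsilon})$, by Lemma 2.3 and (13). Now (5) with $t=\pm\log^2n$ shows that w.o.p. the sum is within $\sqrt n$ of $\mathbb E[Y_{j,n}\mid\mathcal G_j]$. Lemma 3.2 bounds the latter. ∎

### 3.3 The main theorems

Put $\Lambda(f)=\limsup_nS_n(f)/\varphi(n)$. Results on the lower limit follow by passing to $-f$.

**Theorem 3.1.** *Let $C$ have a strictly positive density in $C^2([0,1]^d)$, and let $f$ be bounded and Borel. Then almost surely*
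$$
\sigma+\sqrt{\kappa(f)}\;\le\;\Lambda(f)\;\le\;\sigma+\sqrt{\kappa(f_{\rm add})+2\kappa(f_{\rm int})}\;\le\;\sigma+\sqrt{3\kappa(f)} .
$$
*In particular, $\Lambda(f)=\sigma$ a.s. if and only if $\kappa(f)=0$, and $\Lambda(f)<\infty$ a.s. if and only if $\kappa(f)<\infty$.*

**Proof.** The last inequality follows from Lemma 2.1(c).

*Upper bound.* We may assume that both indices are finite. For $2^l\le n<2^{l+1}$ take $K=\lfloor2^{l(1/2-\varepsilon)}\rfloor$. Put $e=(I-E_n)f_{\rm add}$ and $g=f_{\rm int}+e$. Stratification gives $S_n(E_nf_{\rm add})=0$, so $S_n(f)=S_n(g)$.

Both $M_Ke$ and $\langle M_Kf_{\rm int},e\rangle$ are $O(K/n)$, since $e$ has mean zero on $n$-cubes. By Lemma 2.1, for large $n$,
$$
\|g-M_Kg\|^2\le\rho(f_{\rm add},n)+\rho(f_{\rm int},\lfloor n^{1/2-2\varepsilon}\rfloor)+O(n^{-\gamma})\le v,
$$
where
$$v=\Big(\kappa(f_{\rm add})+\frac{2\kappa(f_{\rm int})}{1-4\varepsilon}+\varepsilon\Big)\omega(n).$$
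With $x^2=2(1+\varepsilon)v\log n$, the probabilities (8) are summable. By (4) along the powers of two, $T_n(\Psi M_Kg)=T_n(\Psi f)+o(\varphi(n))$ a.s. The Borel–Cantelli lemma and the Hartman–Wintner theorem give the upper bound as $\varepsilon\to0$.

*Reduction of lower bounds to windows.* Let $q$ be a large integer, and let $\mathcal L\subset\mathbb N$ satisfy $\sum_{l\in\mathcal L}1/l=\infty$. If $\sigma>0$, the usual moderate deviation estimate shows that the independent increments $T_{q^l}(\Psi f)-T_{q^{l-1}}(\Psi f)$ exceed $(\sigma-\varepsilon/2)\varphi(q^l)$ with probability at least $1/l$ for large $l$. By the second Borel–Cantelli lemma and the Hartman–Wintner theorem, a.s.
$$T_N(\Psi f)\ge(\sigma-\varepsilon)\varphi(N)\quad\text{for infinitely many }N=q^l,\ l\in\mathcal L.$$
For $\sigma=0$ this is trivial. Within a window, $T_n(\Psi f)$ varies by at most $\sqrt N$ w.o.p.

To prove $\Lambda(f)\ge\sigma+\sqrt\kappa$ for a number $\kappa>0$, it therefore suffices to find such a set $\mathcal L$, for arbitrarily small $\varepsilon$, with
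$$
\mathbb P\Big(\max_{N\le n\le N+N^{1-\varepsilon}}R_n<(\sqrt\kappa-A\varepsilon)\varphi(N)\Big)=O(\log^{-2}N),\qquad N=q^l,\ l\in\mathcal L.\tag{14}
$$
Here $A$ must not depend on $\varepsilon$.

*Lower bound.* Let $0<\kappa<\kappa(f)$. There are infinitely many $K$ with $\rho(f,K)\ge\kappa\omega(K)$. Let $\mathcal L$ consist of all $l$ with $K^{1-2\varepsilon}\le q^l\le K^{1-\varepsilon}$ for some such $K$. Each large $K$ contributes a fixed positive amount to $\sum_{l\in\mathcal L}1/l$, so this sum diverges. For large $N=q^l$, $l\in\mathcal L$, Lemma 2.1(b) gives
$$\rho(f,n)\ge(1-3\varepsilon)\kappa\omega(N)\quad\text{throughout the window}.$$

The variable $R_n-Y_{0,n}=S_n(E_nf)-T_n(\Psi f)+O(1)$ is $\mathcal H_0$-measurable. By (4) and by (8) with $v=o(1)$, its modulus exceeds $\varepsilon\varphi(N)$ with probability $O(\log^{-2}N)$. Let $W$ be the set of $n$ in the window for which it does not. By Markov's inequality, $|W|\ge N^{1-\varepsilon}/2$ with probability $1-O(\log^{-2}N)$.

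Given $\mathcal H_0$, apply Lemma 2.4 to $(Y_{0,n})_{n\in W}$ with $v=o(1)$ and $x=\varepsilon\sqrt{\log\log N}$. By (12), we may take independent $Z_n$ of variance $(1-3\varepsilon)\kappa\omega(N)$. Their expected maximum is asymptotic to $\sqrt{2(1-\varepsilon)(1-3\varepsilon)\kappa\log\log N}$. This proves (14). ∎

The lower bound just proved uses only the offsets. To obtain the exact constant we also use the motion of the ranks. The comparison with a tree-indexed Gaussian field is modelled on generalised random energy models; see Bovier and Kurkova (2004).

**Theorem 3.2.** *Assume in addition that $\rho(f_{\rm add},K)/\omega(K)$ and $\rho(f_{\rm int},K)/\omega(K)$ have finite limits. Then (1) holds.*

**Proof.** Put $\kappa=\kappa(f_{\rm add})+2\kappa(f_{\rm int})$. By Theorem 3.1 we may assume $\kappa>0$. We prove (14) for $\mathcal L=\mathbb N$ and $\varepsilon=1/L$, where $L\ge36$ is an integer.

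As $E_nf_{\rm int}=P_0f_{\rm int}+O(1/n)$, we have
$$
R_n=\sum_{j=0}^dY_{j,n}+\big[S_n(P_df_{\rm int})-T_n(\Psi f_{\rm int})\big]+O(1).\tag{15}
$$
The step function $P_df_{\rm int}$ satisfies the hypothesis of (11), and $\|P_df_{\rm int}-E_kf_{\rm int}\|=O(N^{-\gamma})$. So w.o.p. the bracket equals $T_n(\Psi(E_kf_{\rm int}-f_{\rm int}))+O(\sqrt N)$. By (4), with probability $1-O(\log^{-2}N)$ its modulus is at most $\varepsilon\varphi(N)$ throughout the window.

*A tree of sample sizes.* Let $D=2\lfloor N^\varepsilon/2\rfloor$ and
$$
W=\Big\{N+\sum_{s=1}^{L-2}a_sD^s:\ a_s\in\{0,2,\dots,D-2\}\Big\}.
$$
This set lies in the window. Say that $n\ne n'$ in $W$ *split at $s$* if $s$ is the highest position where their digits differ. Then $|n-n'|\ge D^s$. Hence Lemma 3.3 applies to them with a power of two
$$K_s\asymp N^{e_s},\qquad e_s=1-(2s-1)\varepsilon/4\in(1/2,1).$$

For numbers $v_2,\dots,v_{L-2}\ge0$, define the *tree field*
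$$Z_n=\sum_{s=2}^{L-2}\sqrt{v_s}\,\zeta_s(a_s,\dots,a_{L-2}),$$
where all $\zeta$'s are independent standard normals. A pair splitting at $s$ has increment variance $2(v_2+\dots+v_s)$. Choosing the digits greedily from the top gives
$$
\mathbb E\max_nZ_n\ge(1-o(1))\sqrt{2\varepsilon\log N}\sum_s\sqrt{v_s}.\tag{16}
$$

*Comparison.* For $j\ge1$ put $\Delta_j=E_k^1\cdots E_k^{j-1}(I-E_k^j)$. Let $Z^j$ be the tree field with variances
$$v_{j,s}=\|\Delta_j(E_{K_{s-1}}-E_{K_s})f_{\rm int}\|^2 .$$
The functions inside these norms are Lebesgue-orthogonal on each $k$-cube. Hence they are orthogonal in $L^2(C)$ up to $O(1/k)$.

The blocks agree with the grid intervals of length $1/k$ up to $1/n$, and $c$ varies by $O(1/k)$ on a $k$-cube. Also, averaging over strata changes an average over a $K_s$-cube by $O(K_s/n)$. Therefore $\|E_{K_s}g_{j,n}-\Delta_jE_{K_s}f_{\rm int}\|=O(N^{-\gamma})$. With Lemma 2.1(a),
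$$
\rho(g_{j,n},K_s)\ge\|(E_{K_1}-E_{K_s})g_{j,n}\|^2-O(1/K_s)\ge v_{j,2}+\dots+v_{j,s}-O(N^{-\gamma}).
$$
By Lemma 3.4, we may thus use Lemma 2.4, given $\mathcal H_j$, to compare the centred vector $(Y_{j,n})_{n\in W}$ with $Z^j$. By (12), the same is true for $j=0$ if the $Z_n^0$ are independent with variance $v_0=\min_{n\in W}\rho(f,n)$.

Take $Z^0,\dots,Z^d$ independent of each other and of the sample, and set
$$
Q_j=\max_{n\in W}\Big(\sum_{l<j}Z_n^l+N^{-1/2}\sum_{l\ge j}Y_{l,n}\Big),\qquad0\le j\le d+1 .
$$
For $j\le d$, condition on $\mathcal H_j$ and $Z^0,\dots,Z^{j-1}$. All terms of $Q_j$ with $l\ne j$ then form a fixed vector $\mu$. Let $x=\varepsilon\sqrt{\log\log N}$, and note that all variances involved are $o(1)$.

Lemma 2.4, Lemma 3.4(c) and Gaussian concentration for $Z^j$ give $Q_j\ge Q_{j+1}-2x-6$ with probability $1-O(\log^{-2}N)$. Put $Z=\sum_jZ^j$ and use Gaussian concentration once more. With probability $1-O(\log^{-2}N)$,
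$$
Q_0\ge\mathbb E\max_nZ_n-(2d+3)x-6(d+1).\tag{17}
$$

*The Gaussian maximum.* Since $\sum_j\Delta_j=I-E_k$, we have
$$
\sum_{j\ge1}v_{j,s}=\rho(f_{\rm int},K_s)-\rho(f_{\rm int},K_{s-1})+O(1/k)=\Big(\frac{\kappa(f_{\rm int})}{e_s}-\frac{\kappa(f_{\rm int})}{e_{s-1}}+o(1)\Big)\omega(N).\tag{18}
$$
Also $v_0=(\kappa(f_{\rm add})+\kappa(f_{\rm int})+o(1))\omega(N)$.

Let $n,n'$ split at $s$, and put $y=(s-1)\varepsilon/2<1/2$. By convexity, $1+1/e_s-1/e_1\ge1/(1-y)$, and $1/(1-y)>4y$. So, for large $N$,
$$
\tfrac12\operatorname{Var}(Z_n-Z_{n'})\ge\Big(\kappa(f_{\rm add})+\frac{\kappa(f_{\rm int})}{1-y}+o(1)\Big)\omega(N)\ge2y\kappa\,\omega(N).
$$
The right side is half the increment variance of the tree field with all $v_s=\varepsilon\kappa\omega(N)$. The Sudakov–Fernique inequality and (16) give
$$\mathbb E\max_nZ_n\ge(1-3\varepsilon-o(1))\sqrt{2\kappa\log\log N}.$$
Together with (15) and (17), this proves (14). ∎

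**Remark 3.1.** Let $h(t)=\sin(t^{-1/t})$ and fix $\delta\in(0,1)$. For $t\ge(1+\delta)\omega(K)$ the derivative of the phase has modulus at most $K^{1-\gamma}$, so $h-E_Kh=O(K^{-\gamma})$. For $t\le(1-\delta)\omega(K)$ it is monotone with modulus at least $K^{1+\gamma}$. There, van der Corput's lemma gives $E_Kh=O(K^{-\gamma})$ and $E_K(h^2)=1/2+O(K^{-\gamma})$. Thus $\rho(h,K)\sim\omega(K)/2$.

Now let $C$ be the bivariate independence copula.

- For $f(u)=h(u^1)$ we have $\sigma=0$ and $\Lambda(f)=1/\sqrt2$.
- For $f(u)=h(u^1)\operatorname{sgn}(u^2-1/2)$ we have $\kappa(f_{\rm add})=0$ and $\kappa(f_{\rm int})=1/2$, so $\Lambda(f)=\sigma+1$. The Monte Carlo standard deviation lies between $\sigma$ and 1 and is smaller than 1. So LHSD is at least as good as Monte Carlo in the central limit theorem and strictly worse in the law of the iterated logarithm.

Both integrands are Riemann integrable. For the continuous function $f(u)=u^1\sin(\exp((u^1)^{-4}))$, the same argument gives $\rho(f,K)\gtrsim(\log K)^{-3/4}$, and hence $\Lambda(f)=\infty$.

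**Remark 3.2.** Reusing the offsets does not restore the classical law. Allow arbitrary dependence between offsets with different $n$, for instance $\eta_{i,n}^j=\eta_i^j$, while keeping the whole array independent of the $U_i$. The proof of the upper bound is unchanged.

Suppose that $\kappa(f_{\rm int})$ is a finite limit. Omit $j=0$ in the proof of Theorem 3.2, and apply (16) directly with the variances (18). As $\varepsilon\to0$ we get
$$
\limsup_n\frac{S_n(f)-Y_{0,n}}{\varphi(n)}\ge\sigma+\sqrt{\frac{\kappa(f_{\rm int})}2}\int_0^1\frac{dt}{1-t/2}=\sigma+\sqrt{2\kappa(f_{\rm int})}\,\log2 .
$$
This upper limit is attained along an $\mathcal H_0$-measurable subsequence. Along it, $Y_{0,n}/\varphi(n)\to0$ in conditional probability, by Chebyshev's inequality. So the same lower bound holds for $\Lambda(f)$.

## 4 Application to option pricing

In the variance gamma model of Aistleitner, Hofer and Tichy (2012), the upward gamma increments of the assets in one period are joined by a Farlie–Gumbel–Morgenstern copula, and so are the downward increments. Different periods and directions are independent. The joint copula density is therefore a product of factors $1+\alpha\prod_j(1-2u^j)$. It satisfies our assumption for $|\alpha|<1$, which includes the value $\alpha=1/2$ of their experiments.

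Asian and lookback basket puts, and the corresponding digital options, have bounded payoffs that are monotone in each increment. For them the classical law holds, also with the midpoint offsets used in those experiments.

**Proposition 4.1.** *Let $f$ be bounded and Borel, and in each argument either non-decreasing or non-increasing. Then, for arbitrary offsets in $(0,1)$,*
$$
\limsup_{n\to\infty}\frac{\pm S_n(f)}{\sqrt{2n\log\log n}}=\sigma\qquad\text{a.s.}
$$

**Proof.** Let $o_K(u)$ be the oscillation of $f$ on the open $K$-cube containing $u$. The cubes form at most $dK^{d-1}$ diagonal chains along which $f$ is monotone. On each chain the oscillations sum to at most $2\|f\|_\infty$. Hence $\int o_K\,dC=O(1/K)$ and $\kappa(f)=0$. Theorem 3.1 settles the case of uniform offsets.

Changing the offsets changes $S_n(f)$ by at most $\sum_io_n(V_{i,n})=S_n(o_n)+O(1)$. Since $\|o_n\|=O(n^{-1/2})$, this is $O(\sqrt n)$ w.o.p., by (11) and the statement after (4). The Borel–Cantelli lemma completes the proof. ∎

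Our proofs do not cover unbounded payoffs such as calls, or copulas with unbounded densities such as the Gaussian and Clayton families.
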